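# Window-DICE: Stationary Distribution Correction with Optimal Approximation Factors

Claude

*Autonomous unpublished manuscript*

## Abstract

Average-DICE (Che et al., 2025) regresses discounted products of importance ratios on the state. It converges to the best regularized linear fit of the true density ratio, even when the features cannot represent that ratio. Bellman-based correctors avoid the products, but their guarantees multiply the approximation error by the horizon. We determine the trade-off between these extremes.

Let $H$ be the effective horizon and $D$ the per-step relative entropy between the policies. With $K$ trajectories, the smallest factor by which any estimator can compete with the best function in a class is asymptotically

$$
1+\frac{\kappa_\phi}{K^{1/(DH)}-1}.
$$

This holds for every smooth Bregman loss. The constant $\kappa_\phi$ equals one for relative entropy. For squared error, it is the quotient of the upper and lower bounds on the ratio. We also find the exact factors for $L^1$ error, model selection and policy evaluation. One estimator attains all of them simultaneously, without realizability, Bellman completeness or convexity. The lower bounds hold for all estimators, even with two candidate functions and a ratio uniformly close to one.

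## 1 Introduction

Off-policy evaluation can be solved by reweighting logged states with the ratio between the target and behaviour state distributions. In a large state space, this ratio is learned with a function class that rarely contains it. A useful guarantee therefore has the form

$$
\text{error of the estimate}\ \le\ \alpha\cdot(\text{error of the best function in the class})+\varepsilon.
$$

We call $\alpha$ the *approximation factor*.

Che et al. (2025) ask whether Monte Carlo methods can give a sound and simple corrector. Their convergence theorem gives $\alpha=1$ for squared error, up to regularization, in the limit of infinite data. Its labels, however, are products of importance ratios over whole trajectories. One-step methods need only polynomially many samples, but their factors grow with the horizon.

This leaves a basic question. How much of the Monte Carlo guarantee can any method retain with a given amount of data?

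We answer it with matching leading constants. A dataset of $K$ trajectories supports importance sampling over windows of about $k=(\log K)/D$ steps. Our estimator, Window-DICE, uses the Average-DICE labels within a window and bootstraps across windows. Its fitting step passes on the error of the previous iterate without amplifying it. We then show that no estimator can extract a better factor from the same data.

For example, coming within a factor of two of the best fit takes $2^{(1+o(1))DH}$ trajectories in relative entropy. In squared error it takes $(1+M/m)^{(1+o(1))DH}$ trajectories when the ratio lies in $[m,M]$. Thus, bounded density ratios do not remove the curse of the horizon from best-in-class estimation.

Monte Carlo labels do help. Polynomially many trajectories give a factor of order $H/\log H$, while no number of independent transitions gives a factor below order $H$.

## 2 Background

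**Markov Decision Process.** Consider a finite Markov decision process with a discount factor $\gamma\in(0,1)$ and an observed reward $r:\mathcal S\to[-1,1]$. Write $H=1/\log(1/\gamma)$, so that $1/(1-\gamma)\le 1+H$. The target policy $\pi$ and the behaviour policy $\mu$ are known. The importance sampling (IS) ratio and its products are

$$
\rho_t=\frac{\pi(A_t|S_t)}{\mu(A_t|S_t)},\qquad \rho_{t:t'}=\prod_{j=t}^{t'}\rho_j,
$$

where an empty product equals one.

**Off-Policy Evaluation.** The dataset consists of $K$ independent trajectories under $\mu$. Our estimator reads a finite part of each. Our lower bound allows an estimator to read them in full. The value of the target policy is $J(\pi)=(1-\gamma)\mathbb E_\pi\sum_t\gamma^t r(S_t)$.

**Stationary State Distribution.** For a known distribution $\omega$ over time steps, define

$$
d_{\pi,\gamma}(s)=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb P_\pi(S_t=s),\qquad
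d_\mu(s)=\sum_{t\ge0}\omega_t\,\mathbb P_\mu(S_t=s).
$$

A uniform $\omega$ gives the visitation frequency of fixed-length episodes. The *geometric* choice $\omega_t=(1-\gamma)\gamma^t$ gives that of episodes restarted with probability $1-\gamma$ at each step.

We assume that $d_\mu$ is positive on every state reachable under $\mu$. The density ratio is $w^\star=d_{\pi,\gamma}/d_\mu$. Inner products and norms are taken under $d_\mu$, so $J(\pi)=\langle w^\star,r\rangle$.

**Regression Losses.** Fix $0<m<1<M$ and put $\kappa=M/m$. For a twice continuously differentiable $\phi$ on $[m,M]$ with $\phi''>0$, the *Bregman loss* is

$$
\mathcal L_\phi(w)=\mathbb E_{d_\mu}\,\ell_\phi(w^\star,w),\qquad
\ell_\phi(p,x)=\phi(p)-\phi(x)-\phi'(x)(p-x).
$$

Rescaling $\phi$ does not change an approximation factor. We therefore normalize $\phi$ and define $\kappa_\phi$ by

$$
\max_{x\in[m,M]}x\phi''(x)=1,\qquad \kappa_\phi=\frac1{\min_{x\in[m,M]}x\phi''(x)}.
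$$

Squared error has $\kappa_\phi=M/m$. The logistic loss used to learn ratios by classification has $\kappa_\phi=(1+M)/(1+m)$. The only loss with $\kappa_\phi=1$ is the generalized relative entropy

$$
\mathrm{kl}(p,x)=p\log(p/x)-p+x,
$$

whose average we denote by $\mathcal L_{\rm KL}$.

## 3 Related Works

Minimax correctors enforce the one-step balance equation against a critic class (Liu et al., 2018; Nachum et al., 2019; Uehara et al., 2020). Their guarantees require a sufficiently rich critic. COP-TD$(\lambda,\beta)$ combines a bootstrapped ratio with multi-step IS products (Hallak and Mannor, 2017). Our windowed target is of the same kind.

The closest upper bound is that of FORE (van der Laan and Kallus, 2026a). For bounded convex classes of log-ratios, its factor in reverse relative entropy is $C_{\rm app}/(1-\gamma)$, where $C_{\rm app}$ depends on the bound. On $[m,M]$, the two directions of relative entropy agree within a factor $\kappa$. Our estimator allows arbitrary classes and replaces $\gamma$ by the smallest attainable effective discount. Van der Laan and Kallus (2026b) also study calibration of a ratio against its own Bellman image.

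For value functions, the benefit of multi-step targets under misspecification goes back to Tsitsiklis and Van Roy (1997). Duan and Wainwright (2022) give a finite-sample on-policy analysis. Optimal factors have been studied for projected linear equations (Mou et al., 2023) and for off-policy value estimation with infinite data (Amortila et al., 2023). These works do not determine how the factor depends on the number of off-policy trajectories.

For density estimation from independent samples, the optimal $L^1$ factor is two in general and three when a member of the class must be returned (Yatracos, 1985; Chan et al., 2014; Bousquet et al., 2019). These constants are the large-sample limits of our formulas. The role of relative entropy in the sample size of importance sampling is established by Chatterjee and Diaconis (2018).

Our fitting step adapts multicalibration boosting (Hébert-Johnson et al., 2018). That method has been applied to importance weights (Gopalan et al., 2022b) and to minimizing many losses at once (Gopalan et al., 2022a). For relative entropy, our fitting inequality is the reverse information projection argument of Li (1999).

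Our lower bound uses two known devices. One is a sparse perturbation, as in the density estimation bounds above. The other is a state space large enough that informative states do not repeat (Foster et al., 2022; Jia et al., 2024). Hu and Wager (2023) hide information behind long runs of target actions in partially observed models. We use an action counter with a uniformly random offset, which handles stochastic policies while keeping the state ratio nearly constant.

## 4 Optimal Approximation Factors

The estimator receives a finite class $\mathcal W$ of candidate ratios. The class need not contain $w^\star$.

**Assumption 4.1.** At every state, $\pi(\cdot|s)\le B\mu(\cdot|s)$ and $\mathrm{KL}(\pi(\cdot|s)\,\|\,\mu(\cdot|s))\le D$.

**Assumption 4.2.** The ratio $w^\star$ and all members of $\mathcal W$ take values in $[m,M]$.

Define

$$
\mathrm{OPT}_\phi=\min_{v\in\mathcal W}\mathcal L_\phi(v),\qquad
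\mathrm{OPT}_1=\min_{v\in\mathcal W}\|v-w^\star\|_1.
$$

We study four tasks. In the first two, $\hat w$ may be any function with values in $[m,M]$. In the third, $\hat v$ must belong to $\mathcal W$, as when choosing among correctors trained with different hyperparameters.

| Task | Error | OPT | $\alpha_0$ | $\alpha_1$ |
|---|---|---|---|---|
| Regression | $\mathcal L_\phi(\hat w)$ | $\mathrm{OPT}_\phi$ | $1$ | $\kappa_\phi$ |
| Distribution correction | $\lVert\hat w-w^\star\rVert_1$ | $\mathrm{OPT}_1$ | $2$ | $2$ |
| Model selection | $\lVert\hat v-w^\star\rVert_1$ | $\mathrm{OPT}_1$ | $3$ | $4$ |
| Policy evaluation | $\lvert\hat J-J(\pi)\rvert$ | $\mathrm{OPT}_1$ | $0$ | $2$ |

For each task, let

$$
\alpha(\beta)=\alpha_0+\alpha_1\frac{\beta}{1-\beta}.
$$

**Theorem 4.3 (Upper Bound).** *Given*

- *a problem satisfying Assumptions 4.1 and 4.2,*
- *a window length $k\ge1$, and*
- *numbers $\eta,\varepsilon,\delta\in(0,1)$,*

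*suppose that*

$$
K\ge e^{(D+\eta)k}\left(\frac{2\kappa(1+H)}{\varepsilon}\right)^{C}\log\frac{2|\mathcal W|}{\delta},
$$

*where $C$ depends only on $B$ and $\eta$. With probability at least $1-\delta$, Window-DICE satisfies*

$$
\text{Error}\le\alpha(\gamma^k)\,\mathrm{OPT}+\varepsilon
$$

*simultaneously for all four tasks and all $\phi$.*

The proof uses the bounds on $w^\star$ only for Bregman losses other than relative entropy. For the remaining guarantees, candidates that take values below $m$ can be raised to $m$, which increases OPT by at most $m$. An infinite class can be replaced by a uniform net. In particular, a clipped linear class with bounded features and weights costs its dimension, up to logarithms, in place of $\log|\mathcal W|$.

The next theorem shows that neither the factors nor the exponent $D$ can be improved.

**Theorem 4.4 (Lower Bound).** *Given*

- *distinct action distributions $\pi_0$ and $\mu_0$, with $\mu_0$ of full support and $D=\mathrm{KL}(\pi_0\|\mu_0)$,*
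- *bounds $0<m<1<M$ and a number $0<\eta<\min(1,D)$, and*
- *one of the four tasks, where regression with $\kappa_\phi>1$ also requires an action $a_0$ with $\pi_0(a_0)=0$,*

*there are constants $c>0$, $k_0$ and $\gamma_0<1$ with the following property. Let $k\ge k_0$, $\gamma\in[\gamma_0,1)$ and $K\le e^{(D-\eta)k}$. For every estimator, there is a problem on which*

$$
\text{Error}\ge(1-\eta)\,\alpha(\gamma^k)\,\mathrm{OPT}+c\gamma^k \tag{1}
$$

*with probability at least $c$. This problem satisfies Assumption 4.2, uses $\pi_0$ and $\mu_0$ at every state, and has geometric $\omega$. Its class consists of two functions, each with mean one under $d_\mu$.*

Enlarging the class only lowers OPT. Apart from model selection, the bound therefore also holds for linear function approximation with two features. A normalization constraint does not help, since both candidates already satisfy it.

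Together, the theorems give our main result. Fix $D>0$, $B\ge e^D$, $m$, $M$ and a task. Let $\alpha^\star$ be the infimum of the factors achievable from $K$ trajectories with $\varepsilon=\delta=1/H$, uniformly over problems satisfying Assumptions 4.1 and 4.2 with $\log|\mathcal W|\le H$.

**Corollary 4.5 (Exact Trade-off).** *If $\gamma\to1$, $\log K/\log H\to\infty$ and $\log K=O(H)$, then*

$$
\alpha^\star=(1+o(1))\left(\alpha_0+\frac{\alpha_1}{K^{1/(DH)}-1}\right).
$$

*Consequently, the number of trajectories needed for a fixed factor $\alpha>\alpha_0$ is*

$$
\left(1+\frac{\alpha_1}{\alpha-\alpha_0}\right)^{(1+o(1))DH}.
$$

*If $K=H^s$ for a sufficiently large constant $s$, then $\alpha^\star=\Theta(H/\log H)$.*

For squared error, $\alpha_1=M/m$ is unbounded as $m\to0$. Under an upper bound on the ratio alone, no constant-factor version of the Average-DICE guarantee is therefore attainable with $e^{O(H)}$ trajectories.

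The gain from a larger dataset depends on keeping its transitions linked.

**Proposition 4.6 (Independent Transitions).** *Suppose that the data consist of $K$ independent initial states and $K$ independent behaviour transitions started from $d_\mu$. Then Theorem 4.4 holds with $k=1$ for every $K$.*

Window-DICE with $k=1$ needs only such data. Thus, $\alpha(\gamma)$ is the optimal factor in this setting, up to the arbitrarily small slack in (1).

## 5 Window-DICE Algorithm

### 5.1 Update Rule

Fix $k$ and put $\beta=\gamma^k$. Let $P_\pi^k$ be the $k$-step transition matrix under $\pi$. For $u\ge0$, define

$$
(\mathcal Tu)(s')=\frac{(1-\gamma)\sum_{t<k}\gamma^t\,\mathbb P_\pi(S_t=s')+\beta\sum_s d_\mu(s)u(s)P_\pi^k(s'|s)}{d_\mu(s')}.
$$

Splitting the definition of $d_{\pi,\gamma}$ at step $k$ gives $\mathcal Tw^\star=w^\star$.

The algorithm uses a resolution $\tau$ and a clipping level $\Lambda$:

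$$
\tau=\left(\frac{\varepsilon}{48\kappa^3(1+H)}\right)^2,\qquad
\Lambda=e^{(D+\eta)k}\left(\frac{2M}{\tau}\right)^{(1+\log B)^2/\eta}.
$$

Write $\bar\rho_{t:t'}=\min(\rho_{t:t'},\Lambda)$. Draw an independent time $U\sim\omega$ for each trajectory, and let $\hat{\mathbb E}$ average over trajectories. We estimate the residual $\langle\mathcal Tu-w,f\rangle$ by

$$
\hat R(u,w;f)=\hat{\mathbb E}\left[(1-\gamma)\sum_{t<k}\gamma^t\bar\rho_{0:t-1}f(S_t)+\beta\,u(S_U)\,\bar\rho_{U:U+k-1}f(S_{U+k})-w(S_U)f(S_U)\right].
$$

The first term uses the clipped Average-DICE labels. The second restarts the IS product from the previous estimate $u$.

Partition the pairs $(x,x')\in[m,M]^2$ into *cells* according to $(\lfloor x/\tau\rfloor,\lfloor x'/\tau\rfloor)$. A cell is *off-diagonal* if its two indices differ by at least two. A *test for $w$* is a function

$$
f(s)=\operatorname{sign}(v(s)-w(s))\,\mathbf 1\{(v(s),w(s))\in E\},
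$$

where $v\in\mathcal W$ and $E$ is a union of off-diagonal cells.

The routine $\mathrm{Fit}(u)$ has three steps.

1. Set $w\equiv1$.
2. While some test $f$ for $w$ has $\hat R(u,w;f)>2\tau$, replace $w$ by $w+\tau f$. Make at most $\lceil3M^2/\tau^2\rceil$ updates.
3. Return $w$.

On an off-diagonal cell, $|v-w|>\tau$. Each update therefore moves $w$ toward $v$ without passing it, so $w$ stays in $[m,M]$.

Window-DICE starts at $w_0\equiv1$ and computes $w_{j+1}=\mathrm{Fit}(w_j)$. With $n=\lceil H\log(1/\tau)\rceil$, it returns

$$
\hat w=w_{n+1},\qquad
\hat v\in\arg\min_{v\in\mathcal W}\hat{\mathbb E}\,|v(S_U)-\hat w(S_U)|,\qquad
\hat J=\hat R(\hat w,0;r).
$$

The algorithm does not depend on the loss $\phi$.

### 5.2 Convergence Analysis

The analysis rests on a contraction of $\mathcal T$ and a guarantee for Fit. The contraction is a standard consequence of data processing, which also underlies FORE.

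**Lemma 5.1 (Contraction).** *For every positive $u$,*

$$
\|\mathcal Tu-w^\star\|_1\le\beta\|u-w^\star\|_1,\qquad
\mathcal L_{\rm KL}(\mathcal Tu)\le\beta\,\mathcal L_{\rm KL}(u).
$$

**Lemma 5.2 (Fitting).** *Let $\xi=8\kappa^3\sqrt\tau$. Under the conditions of Theorem 4.3, the following holds with probability at least $1-\delta$. For every call $w=\mathrm{Fit}(u)$, every $v\in\mathcal W$ and every $\phi$,*

$$
\|v-w\|_1\le\|v-\mathcal Tu\|_1+\xi, \tag{2}
$$

$$
\mathcal L_\phi(w)\le\mathcal L_\phi(v)+\mathcal L_{\rm KL}(\mathcal Tu)+\xi. \tag{3}
$$

The coefficient on the error of the target $\mathcal Tu$ is one in both inequalities. Moreover, (3) measures that error in relative entropy whatever the loss $\phi$. This lets us control losses such as squared error, in which $\mathcal T$ need not contract.

Appendix A proves these lemmas and Theorem 4.3. Appendix B proves the lower bounds, and Appendix C derives Corollary 4.5.

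## 6 Conclusion

We determined the optimal approximation factors for distribution correction as a function of the number of trajectories. In the worst case, $K$ trajectories are worth a window of $(\log K)/D$ importance-weighted steps, to leading order. Among Bregman losses, relative entropy has the smallest factor.

The results are statistical. The polynomial overhead in Theorem 4.3 is large and has not been optimized, and Fit searches over the candidate class. The lower bounds use state spaces much larger than the dataset. Attaining the same factors with a practical learning rule remains open.

## Appendix A: Proof of the Upper Bound

### Proof of Lemma 5.1

The measures $d_\mu\mathcal Tu$ and $d_\mu w^\star$ share the same first summand in the definition of $\mathcal T$. Their second summands are $\beta$ times the images of $d_\mu u$ and $d_\mu w^\star$ under the stochastic matrix $P_\pi^k$.

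The triangle inequality gives the first claim. For the second, the function $\mathrm{kl}$ is jointly convex and homogeneous of degree one, hence subadditive. Therefore

$$
\mathcal L_{\rm KL}(\mathcal Tu)\le\beta\sum_{s,s'}d_\mu(s)P_\pi^k(s'|s)\,\mathrm{kl}(w^\star(s),u(s))=\beta\,\mathcal L_{\rm KL}(u).\qquad\square
$$

### Proof of Lemma 5.2

**Bound the clipping bias.** Put $b=1+\log B$. At any state,

$$
\mathbb E_\pi(\log\rho_t)^2\le(\log B)^2+\sup_{0<x\le1}x(\log x)^2\le b^2.
$$

Let $\lambda=\eta/b^2$, so that $\lambda\log\rho_t\le1$. Since $e^x\le1+x+x^2$ for $x\le1$,

$$
\mathbb E_\pi[\rho_t^\lambda\mid S_t]\le1+\lambda D+\lambda^2b^2\le e^{\lambda(D+\eta)}.
$$

By iterated conditioning and Markov's inequality, a product of at most $k$ consecutive ratios exceeds $\Lambda$ with $\pi$-probability at most

$$
\left(e^{(D+\eta)k}/\Lambda\right)^\lambda=\frac{\tau}{2M},
$$

from any starting state.

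Now fix $0\le u,w\le M$ and $|f|\le1$. Without clipping, $\hat R(u,w;f)$ is unbiased for $\langle\mathcal Tu-w,f\rangle$. By a change of measure, clipping changes its mean by at most

$$
(1-\beta+\beta M)\frac{\tau}{2M}\le\frac\tau2.
$$

**Prove uniform concentration.** Each trajectory contributes a term of absolute value at most $2M\Lambda$ and mean absolute value at most $2M$. Its variance is thus at most $4M^2\Lambda$. Bernstein's inequality gives

$$
\mathbb P\left(|\hat R(u,w;f)-\langle\mathcal Tu-w,f\rangle|>\tau\right)\le2\exp\left(-\frac{K\tau^2}{40M^2\Lambda}\right).
$$

Let $\mathcal U$ contain every function obtainable from the constant one by at most $\lceil3M^2/\tau^2\rceil$ updates with arbitrary tests. This set does not depend on the data. Each function has at most $|\mathcal W|2^{4M^2/\tau^2}$ tests, so

$$
\log|\mathcal U|=O\big((M/\tau)^4\log(2|\mathcal W|)\big).
$$

Let $\mathcal E$ be the event that all the following estimates are within $\tau$ of their targets:

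- $\hat R(u,w;f)$ for $u,w\in\mathcal U$ and every test $f$ for $w$;
- $\hat R(u,0;r)$ for $u\in\mathcal U$;
- $\hat{\mathbb E}|v(S_U)-w(S_U)|$ for $v\in\mathcal W$ and $w\in\mathcal U$.

Use Hoeffding's inequality for the last family and take a union bound. Then $\mathbb P(\mathcal E)\ge1-\delta$ once $K$ exceeds a constant times $\Lambda(M/\tau)^6\log(2|\mathcal W|/\delta)$. The sample size in Theorem 4.3 ensures this for a suitable $C$. We work on $\mathcal E$ from now on.

**Show that Fit stops with small residuals.** Let $g=\mathcal Tu$. Then $g\ge0$ and $\|g\|_1\le M$. Consider the potential

$$
\Phi(w)=\|w\|_2^2-2\langle g,w\rangle.
$$

It starts at most at $1$ and stays above $-2M^2$. Each update has $\langle g-w,f\rangle>\tau$, so

$$
\Phi(w+\tau f)-\Phi(w)=-2\tau\langle g-w,f\rangle+\tau^2\|f\|_2^2<-\tau^2.
$$

The limit on the number of updates is therefore never reached. The returned $w$ satisfies $\langle g-w,f\rangle\le3\tau$ for every test $f$.

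**Extend to Lipschitz tests.** Let $\psi:[m,M]^2\to\mathbb R$ be $L$-Lipschitz in each argument, with $\psi(x,x)=0$ and $(x-x')\psi(x,x')\ge0$. We claim that

$$
\langle g-w,\psi(v,w)\rangle\le7LM\tau\qquad\text{for all }v\in\mathcal W. \tag{4}
$$

On each off-diagonal cell, replace $\psi$ by its value at one point of that cell. On the other cells, replace it by zero. This changes $\psi$ by at most $2L\tau$, and changes the left side of (4) by at most $4LM\tau$.

The new function is a combination of single-cell tests with coefficients in $[0,LM]$. The positive residuals of these tests sum to at most $3\tau$, because the union of their cells defines another test. The combination thus has residual at most $3LM\tau$, proving (4).

**Prove (2).** Take $\psi(x,x')$ to be $(x-x')/\sqrt\tau$ clipped to $[-1,1]$. Then $|v-w|\le(v-w)\psi(v,w)+\sqrt\tau$. By (4),

$$
\|v-w\|_1\le\langle v-g,\psi(v,w)\rangle+7M\sqrt\tau+\sqrt\tau\le\|v-g\|_1+\xi.
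$$

**Prove (3).** Work at one state. Write $p=w^\star$ and $h=\phi'(v)-\phi'(w)$. Since $0<\phi''(x)\le1/x$, the number $h$ lies between $0$ and $\log(v/w)$. We use three facts:

$$
\begin{aligned}
\ell_\phi(p,w)-\ell_\phi(p,v)&=(p-w)h-\ell_\phi(w,v),\\
ph&\le\mathrm{kl}(p,g)+g(e^h-1),\\
w(e^h-1-h)&\le\ell_\phi(w,v).
\end{aligned}
$$

The first follows by expansion. The second follows by maximizing $ph-g(e^h-1)$ over $h$. For the third, the right side minus the left side vanishes at $v=w$. Its derivative in $v$ is $\phi''(v)(v-we^h)$, which is nonnegative for $v>w$ and nonpositive for $v<w$.

Combining the three facts gives

$$
\ell_\phi(p,w)\le\ell_\phi(p,v)+\mathrm{kl}(p,g)+(g-w)(e^h-1).
$$

The function $\psi(v,w)=e^{\phi'(v)-\phi'(w)}-1$ meets the conditions of (4) with $L=\kappa/m\le\kappa^2$. Averaging under $d_\mu$ proves (3), since $7\kappa^2M\tau\le\xi$. $\square$

### Proof of Theorem 4.3

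Work on $\mathcal E$ and put $G=1/(1-\beta)\le1+H$. Note that $\beta^n\le\tau$.

**Distribution correction.** Let $v^\star$ attain $\mathrm{OPT}_1$, and let $e_j=\|w_j-w^\star\|_1$. By (2) and Lemma 5.1,

$$
\|v^\star-w_{j+1}\|_1\le\mathrm{OPT}_1+\beta e_j+\xi. \tag{5}
$$

Hence $e_{j+1}\le2\,\mathrm{OPT}_1+\beta e_j+\xi$. Since $e_0\le2$,

$$
e_j\le2G\,\mathrm{OPT}_1+2G\xi\qquad(j\ge n). \tag{6}
$$

**Model selection.** The choice of $\hat v$ gives $\|\hat v-\hat w\|_1\le\|v^\star-\hat w\|_1+2\tau$. By (5) and (6),

$$
\|\hat v-w^\star\|_1\le(1+2\beta G+2G)\,\mathrm{OPT}_1+6G\xi.
$$

**Policy evaluation.** Since $|r|\le1$,

$$
|\hat J-J(\pi)|\le\|\mathcal T\hat w-w^\star\|_1+\tau\le2\beta G\,\mathrm{OPT}_1+3G\xi.
$$

**Regression.** Applying (3) to relative entropy gives

$$
\mathcal L_{\rm KL}(w_{j+1})\le\mathrm{OPT}_{\rm KL}+\beta\,\mathcal L_{\rm KL}(w_j)+\xi.
$$

Also, $\mathcal L_{\rm KL}(w_0)\le\mathrm{OPT}_{\rm KL}+1+\log M$. Summing the geometric series yields

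$$
\mathcal L_{\rm KL}(w_n)\le G\,\mathrm{OPT}_{\rm KL}+2G\xi.
$$

On $[m,M]$, we have $1/x\le\kappa_\phi\phi''(x)$ and hence $\mathrm{kl}\le\kappa_\phi\ell_\phi$. Thus $\mathrm{OPT}_{\rm KL}\le\kappa_\phi\mathrm{OPT}_\phi$. Applying (3) to the final call gives

$$
\mathcal L_\phi(\hat w)\le(1+\kappa_\phi\beta G)\,\mathrm{OPT}_\phi+3G\xi.
$$

Since $G=1+\beta G$, the four factors are those in the table. Every additive term is at most $6G\xi\le\varepsilon$. $\square$

## Appendix B: Proof of the Lower Bounds

The construction plants a signal at the entrance of a corridor and exposes it at the exit. The candidates miss the signal inside the corridor and represent it exactly afterwards. Learning its sign requires a trajectory that is both planted and exposed, and such a trajectory must imitate the target policy for $k$ steps.

Fix a small $q>0$, to be chosen as a sufficiently small absolute multiple of $\eta$. All constants in $O(q)$ are absolute. Take $\gamma_0\ge1/2$ and write $\beta=\gamma^k$.

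### The Construction

**Choose two ratio levels.** For regression, write $c_\phi(x)=x\phi''(x)$. If $\kappa_\phi>1$, choose $\lambda_1,\lambda_2\in(m,M)$ with

$$
c_\phi(\lambda_2)\ge(1-q)\kappa_\phi\,c_\phi(\lambda_1).
$$

In all other cases, take $\lambda_1=\lambda_2=1$.

Since $\pi_0\ne\mu_0$, for every sufficiently small $\zeta>0$ there is a function $h:\mathcal A\to[-1,1]$ with

$$
\mathbb E_{\mu_0}h=0,\qquad \mathbb E_{\pi_0}h=\zeta.
$$

Choose $\zeta$ so that the intervals $[\lambda_j(1-\zeta),\lambda_j(1+\zeta)]$ lie in $[m,M]$. For regression, also require $\phi''$ to lie within a factor $1\pm q$ of $\phi''(\lambda_j)$ on the corresponding interval.

**Define the counter.** Choose $\varrho\in(0,1/2)$ so that every action distribution within $2\varrho$ of $\pi_0$, in the maximum norm, has relative entropy at least $D-\eta/2$ from $\mu_0$. Set

$$
X=(\mathbb Z/3k\mathbb Z)^{\mathcal A},\qquad L=\lceil\varrho k\rceil,\qquad
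I_t=\{0,\dots,L-1\}^{\mathcal A}+\lfloor t\pi_0\rfloor,
$$

where the floor is coordinatewise. Each box $I_t$ occupies the same fraction $\sigma\ge(\varrho/3)^{|\mathcal A|}$ of $X$.

**Define the corridor and the tail.** Draw a uniform sign $\theta$ and independent Bernoulli$(q)$ *marks* $z_1,\dots,z_N$. These determine the problem and are not given to the estimator. We choose $N$ last, sufficiently large.

At a *source* state, action $a$ leads to a corridor state $(0,x,i,y)$. The counter $x\in X$ and the *tag* $i\in\{1,\dots,N\}$ are independent and uniform. The *side* $y\in\{-1,1\}$ has conditional mean

$$
\theta\,h(a)\,(z_i-q)\,\mathbf 1\{x\in I_0\}.
$$

At a corridor state $(t,x,i,y)$, with $0\le t<k$, action $a$ increments $t$ and coordinate $a$ of $x$. After the $k$-th such action, the process enters the *tail* state $(x,i,y,z_i)$ if $x\in I_k$. Otherwise it enters an absorbing *sink*. Tail states are absorbing, except for the adjustment below.

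The state space contains tail states with both values of the last coordinate, so it reveals no marks. The reward is $y(2z-1)$ at a tail state $(x,i,y,z)$ and zero elsewhere.

**Set the ratio levels.** If $\lambda_1=\lambda_2=1$, start at the source. Otherwise, start at a *gate* with probability $pm\mu_0(a_0)/2$, at a *feeder* with probability $p$, and at the sink with the remaining probability. Here $p>0$ satisfies $[1-2p,(1-2p)^{-1}]\subset[m,M]$, so the ratio at the sink lies in $[m,M]$.

A chain of fixed length leads from the gate to the source. Trajectories that leave it enter the sink. If $\lambda_1>1$, drop trajectories only after action $a_0$. Each step can then multiply the ratio by any number in $[1,(1-\mu_0(a_0))^{-1}]$. If $\lambda_1<1$, one step that drops trajectories only after the other actions suffices. In either case, the ratio moves monotonically from $1$ to $\lambda_1$.

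Next, adjust the behaviour mass of the tail so that its overall ratio is $\lambda_2$.

- If $\lambda_2>\lambda_1$, action $a_0$ sends a tail state to the sink with probability $\ell$. This multiplies its ratio by $1+\gamma\mu_0(a_0)\ell/(1-\gamma)$. For $\gamma_0$ close enough to one, a suitable $\ell$ gives $\lambda_2/\lambda_1$.
- If $\lambda_2<\lambda_1$, action $a_0$ sends the feeder, with a suitable probability, to $(x,i,y,z_i)$ with $x\in I_k$, $i$ and $y$ uniform. This can supply any behaviour mass up to $\gamma p\mu_0(a_0)$. The mass needed is at most the gate probability divided by $m$, so this suffices.

In all other cases, the feeder leads to the sink. Neither adjustment affects the target policy, which never takes $a_0$.

### Proof of Theorem 4.4

**Compute the ratio.** Let $p_\star(1-\gamma)\gamma^t$ be the target mass of corridor layer $t$. The number $p_\star$ is bounded below independently of $k$, $\gamma$ and $N$. Let $n_t$ be the vector of action counts in $t$ independent draws from $\pi_0$, and define

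$$
b_t(x)=\mathbb P(x-n_t\in I_0)\in[0,1].
$$

The counter stays uniform under both policies, because translations preserve the uniform distribution. Under $\mu_0$, the side is fair given the counter and tag, because $\mathbb E_{\mu_0}h=0$. Hence the behaviour masses of a corridor state and of a reachable tail state are, respectively,

$$
\frac{p_\star(1-\gamma)\gamma^t}{2N|X|\lambda_1}
\qquad\text{and}\qquad
\frac{p_\star\beta}{2N|X|\lambda_2}. \tag{7}
$$

Averaging the side over the source action and the initial counter under $\pi_0$ gives

$$
w^\star=
\begin{cases}
\lambda_1\big(1+\theta\zeta\,b_t(x)\,y\,(z_i-q)\big)&\text{at }(t,x,i,y),\\
\lambda_2\big(1+\theta\zeta\,b_k(x)\,y\,(z-q)\big)&\text{at }(x,i,y,z).
\end{cases} \tag{8}
$$

Elsewhere, $w^\star$ depends on neither $\theta$ nor the marks.

Define $v_\theta$ by replacing $z_i$ with zero in the first line of (8), and keeping all other values. The class $\mathcal W=\{v_{+1},v_{-1}\}$ is the same for every $\theta$ and all marks. Assumption 4.2 holds, and both candidates have mean one by symmetry in $y$.

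**Show that the signal survives under the target policy.** Write $\mathbb E_x$ for the uniform average over $X$. Then $\mathbb E_xb_t=\sigma$. A union bound over coordinates gives

$$
\mathbb E_x[b_t\mathbf 1_{I_t}]
\ge\sigma\left(1-\frac{\mathbb E\|n_t-\lfloor t\pi_0\rfloor\|_{\ell^1}}{L}\right)
\ge\sigma\left(1-\frac{|\mathcal A|(\sqrt k+1)}{L}\right).
$$

For large $k_0$, the last expression is at least $(1-q/2)\sigma$. By Cauchy–Schwarz and $0\le b_t\le1$,

$$
(1-q)\sigma\le\mathbb E_x[b_t^j\mathbf 1_{I_t}]\le\mathbb E_xb_t^j\le\sigma
\qquad(j=1,2;\ t\le k). \tag{9}
$$

**Show that the data hide its sign.** Call a trajectory *linked* if its counter starts in $I_0$ and ends in $I_k$. Its action counts then differ from $\lfloor k\pi_0\rfloor$ by less than $L$ modulo $3k$. The counts lie in $[0,k]$, so this also holds over the integers. Its action frequencies are therefore within $L/k\le2\varrho$ of $\pi_0$.

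There are at most $(k+1)^{|\mathcal A|}$ frequency vectors. A vector $f$ has probability at most $e^{-k\,\mathrm{KL}(f\|\mu_0)}$ under $\mu_0$ (Cover and Thomas, 2006, Section 11.1). Thus, for large $k_0$,

$$
\mathbb P(\text{some trajectory is linked})\le K(k+1)^{|\mathcal A|}e^{-(D-\eta/2)k}\le q/2.
$$

For a fixed tag $i$, let $\mathcal G_i$ be the event that no trajectory is linked, no two trajectories share a tag, and tag $i$ does not occur. If $N\ge2(K+1)^2/q$, then $\mathbb P(\mathcal G_i)\ge1-q$.

The actions, counters, tags and routing decisions are independent of $\theta$ and the marks. Condition on values of these variables for which $\mathcal G_i$ holds. Only the sides and the displayed marks remain random in the data.

A trajectory whose counter starts in $I_0$ displays no mark. Averaging over its mark makes its side fair, since $\mathbb E(z-q)=0$. Every other tagged trajectory has a fair side and may display an independent Bernoulli$(q)$ mark. Distinct trajectories use distinct marks, none of which is $z_i$. Consequently,

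$$
\text{given }\mathcal G_i,\ (\theta,z_i)\text{ has its prior law and is independent of the data.} \tag{10}
$$

We count any internal randomness of the estimator as part of the data.

**Distribution correction.** Put $F=p_\star\sigma\zeta q$. The candidate $v_\theta$ errs only on corridor states with $z_i=1$. By (7) and (8),

$$
\mathbb E\,\mathrm{OPT}_1\le F(1-\beta).
$$

Condition on $\mathcal G_i$, the data and $z_i$. By (10), the ratio at a reachable state with tag $i$ is equally likely to take the two values

$$
\lambda\big(1\pm\zeta b|z_i-q|\big),
$$

where $\lambda$ and $b$ are those in (8). Any prediction has expected absolute error at least $\lambda\zeta b|z_i-q|$.

We have $\mathbb E|z_i-q|=2q(1-q)$. Summing over the corridor and tail with (7) and (9) gives

$$
\mathbb E\|\hat w-w^\star\|_1\ge(1-O(q))\,2F\,[(1-\beta)+\beta]=(1-O(q))\,2F.
$$

Since $\alpha(\beta)(1-\beta)=2$, a small enough $q$ gives

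$$
\mathbb E\big[\|\hat w-w^\star\|_1-(1-\eta)\alpha(\beta)\mathrm{OPT}_1\big]\ge\eta F.
$$

The random variable in brackets is at most $M$. It therefore exceeds $\eta F/2$ with probability at least $\eta F/(2M)$.

**Regression.** Put $F'=p_\star\sigma\zeta^2q/2$. Taylor's theorem and (7)–(9) give

$$
\mathbb E\,\mathrm{OPT}_\phi\le(1+q)F'c_\phi(\lambda_1)(1-\beta).
$$

Under the same conditioning as above, the expected Bregman loss is minimized by predicting the mean $\lambda$. This minimum is at least

$$
\tfrac12(1-q)\,\phi''(\lambda)\,\lambda^2\zeta^2b^2(z_i-q)^2.
$$

Using $\mathbb E(z_i-q)^2=q(1-q)$ and summing gives

$$
\begin{aligned}
\mathbb E\,\mathcal L_\phi(\hat w)
&\ge(1-O(q))F'\big[c_\phi(\lambda_1)(1-\beta)+c_\phi(\lambda_2)\beta\big]\\
&\ge(1-O(q))F'c_\phi(\lambda_1)(1-\beta)\,\alpha(\beta).
\end{aligned}
$$

Here $(1-\beta)\alpha(\beta)\ge1$. For small $q$, the mean of $\mathcal L_\phi(\hat w)-(1-\eta)\alpha(\beta)\mathrm{OPT}_\phi$ is thus at least $\eta F'c_\phi(\lambda_1)/2$. The loss is bounded on $[m,M]^2$, so this difference exceeds a positive constant with constant probability.

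**Model selection and policy evaluation.** For large $N$, the fraction of marks equal to one is within $q^2$ of $q$ with probability at least $1-q$. On this event, the averages of $z_i$, $|z_i-q|$ and $|z_i-2q|$ are $q$, $2q$ and $3q$, respectively, up to factors $1\pm O(q)$.

The error of the wrong candidate is proportional to $|z_i-2q|$ in the corridor and to $2|z_i-q|$ in the tail. Equations (7)–(9) therefore give

$$
\begin{aligned}
\mathrm{OPT}_1&\le(1+q)F(1-\beta),\\
\|v_{-\theta}-w^\star\|_1&\ge(1-O(q))F\,[3(1-\beta)+4\beta],\\
\theta J(\pi)&\ge(1-O(q))\,2F\beta.
\end{aligned}
$$

By (10), a selector returns $v_{-\theta}$ with probability at least $(1-q)/2$. Likewise, a value estimator has $\theta\hat J\le0$ with at least that probability. In each case, with probability at least $1/3$, the error is at least $(1-O(q))F(1-\beta)\alpha(\beta)$ and the bound on $\mathrm{OPT}_1$ holds. Since $(1-\beta)\alpha(\beta)\ge2\beta$, this gives (1).

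**Fix a problem.** The constants $F$ and $F'$ are bounded below independently of $k$, $\gamma$ and $N$. For each task, (1) thus holds with probability at least some $c>0$ over both the problem and the data. By averaging, it holds with that probability for some fixed $\theta$ and marks. $\square$

### Proof of Proposition 4.6

Use the same construction with $k=1$, but let $X=I_0=I_1$ be a single point. Equations (7)–(9) hold with $b_t=\sigma=1$.

Each sampled transition contains at most one tag. Let $\mathcal G_i$ be the event that the sampled tags are distinct and different from $i$. For any $K$, it has probability at least $1-q$ when $N$ is large.

A transition from the source displays the source action but no mark. Its side is fair after averaging over the mark. Every other tagged transition omits the source action. Its side is fair given the mark, because $\mathbb E_{\mu_0}h=0$. Hence (10) holds, and the rest of the proof is unchanged. $\square$

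## Appendix C: Proof of the Exact Trade-off

Fix a small $\eta>0$. Apply Theorem 4.3 with

$$
k_-=\left\lfloor\frac{\log K}{D+2\eta}\right\rfloor.
$$

Its requirement eventually holds, since its overhead is polynomial in $H$ and $\log K/\log H\to\infty$.

Apply Theorem 4.4 with $\pi_0=(1,0)$, $\mu_0=(e^{-D},1-e^{-D})$ and

$$
k_+=\left\lceil\frac{\log K}{D-\eta}\right\rceil.
$$

These policies satisfy Assumption 4.1. Since $\log K=O(H)$, the number $\gamma^{k_+}$ is bounded away from zero. Both $c$ and $c\gamma^{k_+}$ therefore eventually exceed $1/H$. It follows that

$$
(1-\eta)\,\alpha(\gamma^{k_+})\le\alpha^\star\le\alpha(\gamma^{k_-}).
$$

Now $\alpha(\gamma^k)=\alpha_0+\alpha_1/(e^{k/H}-1)$. On a bounded interval of positive $x$, multiplying $x$ by $1+O(\eta)$ changes $1/(e^x-1)$ by a factor $1+O(\eta)$. Letting $\eta\to0$ proves the first claim of Corollary 4.5.

The optimal factor is nonincreasing in $K$, and its limiting formula is strictly decreasing in $(\log K)/H$. Inverting that formula proves the second claim.

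Finally, fix $\eta$ and take $K=H^s$, with $s$ large enough to absorb the polynomial overhead. The same two bounds hold with $k_\pm=\Theta(\log H)$, giving $\alpha^\star=\Theta(H/\log H)$. $\square$
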